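\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Elementary Proof That Sequential Multiple Testing Recovers the Number of Communities in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network methods for clustering single-cell data often need the number of communities $K$ as an input. Jha, Li and Barnett (2025) estimate it by a sequential multiple test (SMT), and their main result states that the estimate is consistent. Their argument rests on Tracy--Widom universality for sparse random matrices. We give a self-contained proof from the Schur complement formula, the exchangeability of the nodes, and the inequalities of Rosenthal and Bernstein.

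For dense networks on $n$ nodes we obtain consistency at every fixed level when $K=o(n^{1/4})$. In the sparse regime we show that the claim is false at a fixed level, and we prove it for levels $\alpha_n$ with $\log(1/\alpha_n)\gg(\log 2K)^6$. For bounded $K$ this condition is just $\alpha_n\to0$, which is necessary.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
To cluster a network of cells, one must decide how many clusters to look for. Jha, Li and Barnett (2025) \cite{JLB} fit $k=1,2,\dots$ blocks and stop when the second eigenvalue of every fitted block is compatible with an Erd\H{o}s--R\'enyi graph. They justify the rule through the limiting law of that eigenvalue, a deep result of random matrix theory. Consistency, however, needs only an upper bound on the eigenvalue at the correct scale. We show that this bound has a short direct proof.

\subsection{Stochastic Block Models}
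In the stochastic block model (SBM) of Holland et al. (1983) \cite{HLL}, edges are independent and their probabilities depend only on the communities of their endpoints. When $K$ is known and the signal is strong enough, the communities can be recovered exactly; see Bickel and Chen (2009) \cite{BC}. As in \cite{JLB}, we take such a recovery method as given.

\subsection{Estimating the Number of Communities in SBM}
Estimators of $K$ include: i) likelihood methods, as in Wang and Bickel (2017) \cite{WB}, ii) cross-validation, as in Chen and Lei (2018) \cite{CL}, and iii) sequential spectral tests, as in Lei (2016) \cite{Lei} and Wu et al. (2026) \cite{Wu}. SMT belongs to the third group. Its consistency is stated in \cite[Corollary 3.4]{JLB} for two regimes:
\begin{itemize}
\item \emph{dense}: constant-order edge probabilities and $K=O(n^{1/4-\tau})$ with $\tau>0$;
\item \emph{sparse}: within-block probabilities of order $(n/K)^{-2/3}$ and $K=O(\log n)$.
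\end{itemize}
That statement puts no condition on the level $\alpha$. An earlier version, Jha et al. (2022) \cite{JLB0}, lets $\alpha\to0$ without giving a rate.

The main difficulty is to locate the edge of the spectrum of a true block. There are three relevant lines of work. The trace bound of F\"uredi and Koml\'os (1981) \cite{FK} is elementary, but its error is much larger than the test allows. Local laws are accurate enough. Building on Erd\H{o}s et al. (2013) \cite{EKYY}, Lee and Schnelli (2018) \cite{LS} located the edge of an $N$-node block to within $N^{-2/3+o(1)}$ at the densities considered here. They also proved the Tracy--Widom law for edge probabilities $p\ge N^{-2/3+\tau}$. Huang et al. (2020) \cite{HLY} reached $p\asymp N^{-2/3}$, and Bucht et al. (2025) \cite{BSX} gave rates of convergence. These proofs are long. Finally, the barrier method of Batson et al. (2012) \cite{BSS} follows the trace of a real resolvent while a matrix is built one vector at a time. Srivastava and Vershynin (2013) \cite{SV} and Chafa\"{\i} and Tikhomirov (2018) \cite{CT} applied it to covariance matrices. Our argument starts from this third idea.

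This paper does three things: i) it proves an elementary edge bound at the scale $N^{-2/3}$, including the correction for sparsity, ii) it deduces the dense case of the consistency theorem as stated, and iii) it disproves the sparse case at a fixed level and proves it for slowly vanishing levels. If $K\to\infty$ in the sparse regime, we need a mild rate for $\alpha_n$, and we do not determine the best one.

\emph{Organization of the Paper}. Section \ref{prelim} describes the model, the edge bound and the test. Section \ref{main} states the results and compares them with \cite{JLB}. Section \ref{disc} discusses what remains open. The Supplement that follows it contains the proofs.

\section{Preliminaries}\label{prelim}
\subsection{Stochastic Block Model}
The $n$ nodes form $K=K_n$ blocks of sizes $N_1,\dots,N_K$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $P_{ab}$ between blocks $a$ and $b$. Put $\rho=\max_aP_{aa}$. Eigenvalues are listed in decreasing order, and $a_n\gg b_n$ means $a_n/b_n\to\infty$. We assume the following for some constant $c_0\in(0,1)$.
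\begin{itemize}
\item[A1] (Balancedness) $c_0n/K\le N_a\le n/(c_0K)$ for all $a$.
\item[A2] (Assortativity) $P_{aa}-P_{ab}\ge c_0\rho$ for all $a\ne b$.
\item[A3] (Sparsity) $P_{aa}(1-P_{aa})\ge c_0(n/K)^{-2/3}$ for all $a$, and $K^4=o(n\rho)$.
\item[A4] (Recovery) When asked for $K$ classes, the clustering method returns the true blocks with probability tending to one.
\end{itemize}
In \cite{JLB} the matrix $(P_{ab})$ is a scalar multiple of an assortative array that does not depend on $n$. This is A2 when $K$ is bounded, and we read it uniformly when $K$ grows. Assumption A3 covers both regimes above, with dense within-block probabilities bounded away from $0$ and $1$. It also covers the densities in between.

\subsection{Main Idea}
Take a centered matrix whose entries have variance $1/\nu$, and reveal its nodes one at a time. Let $G$ be the resolvent of the first $k$ nodes at a fixed real point near $2$. Put $m=\tr G/\nu$ and $y=\tr G^2/\nu$. The Schur complement formula gives the last diagonal entries of $G$ and $G^2$, and by symmetry the last node is typical. This suggests
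\[
m\approx\frac k\nu\,\frac1{2-m},\qquad y\approx\frac k\nu\,\frac{1+y}{(2-m)^2}.
\]
With $t=\sqrt{1-k/\nu}$, the potential $t\,(y+1/(1-m))$ should therefore stay below about $3/2$. It must blow up before an eigenvalue can pass the chosen point. We prove that it moves in small steps and rarely visits $[7,8]$, so it rarely gets that far.

\subsection{Second Eigenvalues of Erd\H{o}s--R\'enyi Graphs}
The second eigenvalue of an Erd\H{o}s--R\'enyi graph is controlled by the first eigenvalue of the centered matrix. The following bound takes the place of the Tracy--Widom theorem.

\begin{theorem}[Edge Bound]\label{edge}
Let $1\le N<\nu$ and $q^2\ge c_0\nu^{1/3}$. Let $H$ be a symmetric $N\times N$ matrix with zero diagonal. Suppose its entries above the diagonal are i.i.d.\ with mean $0$, variance $1/\nu$ and absolute value at most $1/q$. Then, with $x=(\nu-N)/\nu^{1/3}$,
\[
\PP\big(\lambda_1(H)\ge2+q^{-2}\big)\le Ce^{-cx^{1/4}}+C/\nu,
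\]
where $c,C>0$ depend only on $c_0$.
\end{theorem}

We prove this in Section \ref{pfedge}. The location of the edge is due to Lee and Schnelli \cite[Theorem 2.9]{LS}, and our contribution is the proof.

\subsection{Sequential Multiple Tests}
For a set $S$ of $N$ nodes with adjacency matrix $A_S$, define
\[
\hat p=\frac1{N^2}\sum_{i,j\in S}A_{ij},\qquad \hat q=\sqrt{N\hat p(1-\hat p)},\qquad \hat\mu=N\min(\hat p,1-\hat p),
\]
\begin{equation}\label{stat}
T(S)=N^{2/3}\Big(\frac{\lambda_2(A_S)}{\hat q}-2-\frac1{\hat\mu}\Big).
\end{equation}
This is the statistic displayed in \cite[Algorithm 1]{JLB}. We set $T(S)=-\infty$ if $S$ spans no edge. Let $T_{n,k}$ be the maximum of $T(S)$ over the classes of the fitted partition into $k$ classes. The SMT estimate at level $\alpha$ is
\[
\hat K=\inf\{k:T_{n,k}\le\kappa(\alpha/k)\},
\]
where $\kappa(\beta)$ is the upper $\beta$-quantile of the Tracy--Widom law $TW_1$. We use only that $\kappa$ is finite and decreasing, and that
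\begin{equation}\label{quant}
\kappa(\beta)\asymp(\log(1/\beta))^{2/3}\quad\text{as }\beta\to0.
\end{equation}
This follows from $\log\PP(TW_1>x)\sim-\frac23x^{3/2}$; see Ram\'{\i}rez et al. (2011) \cite{RRV}.

\section{Main Results}\label{main}
\subsection{Asymptotic Null}
\begin{theorem}[Null Tail Bound]\label{null}
Let $S$ span an Erd\H{o}s--R\'enyi graph with $N$ nodes and edge probability $p$, where $p(1-p)\ge c_0N^{-2/3}$. For $1\le x\le N^{2/3}/2$,
\[
\PP\big(T(S)>10x-N^{1/6}\sqrt p\,\big)\le Ce^{-cx^{1/4}}+C/N,
\]
where $c,C>0$ depend only on $c_0$.
\end{theorem}

The proof is in Section \ref{pfnull}. The term $N^{1/6}\sqrt p$ comes from the zero diagonal of $A$, which lowers the spectrum by $p$. It is the reason a fixed level suffices for dense networks.

\subsection{Asymptotic Power}
\begin{theorem}[Power]\label{power}
Assume A1--A3. There is $c>0$ such that, with probability tending to one, every partition of the nodes into fewer than $K$ classes has a class $S$ with
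\[
T(S)\ge c\,(n/K^2)^{2/3}\sqrt{n\rho/K^4}.
\]
\end{theorem}

The proof is in Section \ref{pfpower}. The bound holds for all partitions at once, so it does not matter how the clustering method behaves when $k<K$. The two theorems give the main result.

\begin{corollary}[Consistency of $\hat K$]\label{cons}
Assume A1--A4. Let the levels $\alpha_n$ be bounded away from $1$, with $\log(1/\alpha_n)=O(n/K^2)$. If
\begin{equation}\label{cond}
b_n:=\rho^{1/2}(n/K)^{1/6}+(\log(1/\alpha_n))^{2/3}\gg(\log2K)^4,
\end{equation}
then $\PP(\hat K=K)\to1$. In particular, \eqref{cond} holds:
\begin{itemize}
\item[i)] in the dense regime, for every fixed $\alpha\in(0,1)$ and every $K=o(n^{1/4})$;
\item[ii)] in the sparse regime, whenever $\log(1/\alpha_n)\gg(\log2K)^6$.
\end{itemize}
\end{corollary}

The proof is in Section \ref{pfcons}. For $K=O(\log n)$, case ii) allows $\alpha_n=1/n$, and even $\alpha_n=\exp(-(\log\log n)^7)$. For bounded $K$ it asks only that $\alpha_n\to0$, and this cannot be dropped.

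\begin{proposition}[Failure at a Fixed Level]\label{fail}
Assume A1, A2 and A4, with $K$ bounded and $\rho\asymp n^{-2/3}$. If $\alpha_n\not\to0$, then $\PP(\hat K=K)\not\to1$.
\end{proposition}

The proof, in Section \ref{pffail}, is the only place where we cite a universality theorem. None of the preceding results depends on it.

\subsection{Comparisons}
\subsubsection{Methodological Comparison}
The proofs in \cite{JLB,JLB0} are deferred to supplements that we have not seen, so we compare with the outlines in the main texts. For the null, those outlines combine the Tracy--Widom theorem of \cite{LS} with Weyl's inequality. That theorem rests on a local law, cumulant expansions and a comparison with Gaussian matrices. For the power, \cite{JLB0} appeals to eigenvalue rigidity. Our consistency proof uses none of these tools, and it counts no paths.

Several ingredients are borrowed. The real potential follows \cite{BSS,SV,CT}. The Schur complement equation, the quadratic form estimates and the continuity argument of Lemma \ref{diag} are real-variable forms of standard steps in proofs of local laws \cite{EKYY,BK}. Testing a symmetry identity against a function of the trace is in the spirit of Chatterjee (2007) \cite{Ch} and of the recursive moment estimates in \cite{LS}. The pigeonhole step for underfitted partitions follows Lei (2016) \cite{Lei}. We have not seen elsewhere the use of exchangeability to bring the barrier method down to the scale $N^{-2/3}$.

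\subsubsection{Theoretical Comparisons}
Two further points in \cite{JLB} need correction. First, its Theorem 3.1 and Corollary 3.2 assert a Tracy--Widom limit for the null statistic, including for dense blocks. Taking $x=N^{1/6}\sqrt p/20$ in Theorem \ref{null} shows instead that $T(S)\to-\infty$ in probability when $p\gg N^{-1/3}$. The original result \cite[Corollary 2.13]{LS} includes a shift for the zero diagonal, which \eqref{stat} omits. We prove no limit law, and consistency does not need one.

Second, the prose of \cite{JLB}, unlike its displayed statistic, replaces a class by its complement graph when $\hat p>1/2$. Suppose $\rho$ stays below $1/2$ by a fixed margin. By Bernstein's inequality and a union bound, with probability tending to one every set of at least $c_0n/K^2$ nodes has $\hat p\le1/2$. Our proofs use only such sets, so they then cover both versions.

In general the complement version is inconsistent. Take blocks of sizes $2n/3$ and $n/3$ with $P_{11}=P_{22}=0.8$ and $P_{12}=0.2$. At $k=1$ we have $\hat p\to8/15$, so the complement $A^c$ is used. Its mean has only one positive eigenvalue, and its off-diagonal entries all have variance $0.16$. By \cite{FK}, with probability tending to one,
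\[
\lambda_2(A^c)\le\|A^c-\EE A^c\|\le(0.8+o(1))\sqrt n,\qquad\text{whereas}\qquad 2\hat q>0.99\sqrt n.
\]
That version therefore stops at $\hat K=1$.

\section{Discussion}\label{disc}
The consistency of SMT follows from a one-sided edge bound and a two-dimensional Rayleigh quotient. We leave open the slowest admissible decay of $\alpha_n$ when $K\to\infty$ in the sparse regime. There the second-order term of the edge, of size $(Np)^{-2}$, is comparable to the fluctuations, and \eqref{stat} does not remove it. If this term is positive, a rate linking $\alpha_n$ to $K$ should be unavoidable. A formal moment expansion gives us the coefficient $+3/4$, while the arXiv version of \cite{HLY} prints $-5/4$. We have not settled this, and our proofs use neither value.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement}

\section{Proof of Theorem \ref{edge}}\label{pfedge}
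We may assume that $x\ge1$ and that $\nu$ is large. Put
\[
\theta=\nu^{-1/3},\qquad u=2+q^{-2},\qquad t_k=\sqrt{1-k/\nu}.
\]
Then $\nu^{-1}\le q^{-2}=O(\theta)$, and $\theta\le t_k\le1$ for $0\le k\le N$. Call a quantity \emph{negligible} if it is $O(\nu^{-j})$ for every fixed $j$. Write $X=O_*(b)$ if $\EE|X|^r\le C_rb^r$ for every $r\ge2$. Such bounds multiply, by H\"older's inequality. They also make $\PP(|X|>\theta^{-1/4}b)$ negligible, by Markov's inequality. All estimates are uniform in $k$ and $t$.

We use Rosenthal's inequality in the following form \cite{Pin}. For martingale differences $X_i$ in a Euclidean space of any dimension, and $r\ge2$,
\begin{equation}\label{ros}
\EE\Big|\sum_iX_i\Big|^r\le C_r\,\EE\Big(\sum_i\EE_{i-1}|X_i|^2\Big)^{r/2}+C_r\sum_i\EE|X_i|^r.
\end{equation}
Let $h$ be a vector of at most $\nu$ independent copies of an off-diagonal entry of $H$. Since $\EE|h_i|^r\le q^{2-r}/\nu$, inequality \eqref{ros} gives, for deterministic vectors $v_i$,
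\begin{equation}\label{lin}
\Big|\sum_ih_iv_i\Big|^2=O_*\Big(\nu^{-1}\sum_i|v_i|^2+q^{-2}\max_i|v_i|^2\Big).
\end{equation}

\subsection{Quadratic Forms}
For a positive semidefinite matrix $G$ and a number $t\in[\theta,1]$, write
\[
m=\frac{\tr G}\nu,\quad y=\frac{\tr G^2}\nu,\quad w=\frac1\nu\sum_iG_{ii}^2,\quad \xi=h^TGh-m,\quad Q=1+|Gh|^2,\quad \eps=\sqrt{\theta/t}.
\]
Note that $\theta^{1/2}\le\eps\le1$, $\EE\xi=0$ and $\EE Q=1+y$.

\begin{lemma}\label{quad}
Let $G\succeq0$ be deterministic, with $\max_iG_{ii}\le3$ and $y\le9/t$. Then:
\begin{itemize}
\item[a)] $\|G\|\le3\eps\theta^{-2}$, $Q=O_*(\eps/\theta)$ and $\xi=O_*(\theta^{1/2})$;
\item[b)] $\EE\xi^2\le q^{-2}w+O(\theta^2)$ and $\EE\xi^3=O(\theta^2)$;
\item[c)] $|\EE[\xi\,h^TBh]|\le C\theta\,\EE[h^TBh]$ for every deterministic $B\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|G\|\le\sqrt{\nu y}\le3\eps\theta^{-2}$, and so $|Ge_i|^2\le\|G\|G_{ii}\le9\eps\theta^{-2}$. Since $y\le9\eps^2/\theta$, the bound on $Q$ follows from \eqref{lin}.

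Split $\xi=\xi_1+\xi_2$, where
\[
\xi_1=\sum_iG_{ii}(h_i^2-1/\nu),\qquad \xi_2=2\sum_ih_i\zeta_i,\qquad \zeta_i=\sum_{j<i}G_{ij}h_j.
\]
The terms of $\xi_1$ are independent, centered and bounded by $3q^{-2}$. Their variances sum to at most $q^{-2}w\le9q^{-2}$. Hence $\xi_1=O_*(\theta^{1/2})$ and $\EE\xi_1^3=O(\theta^2)$. Since $|G_{ij}|\le3$ and $|Ge_i|^2/\nu\le9\theta$, \eqref{lin} gives $\zeta_i=O_*(\theta^{1/2})$. Then \eqref{ros} gives $\xi_2=O_*(\theta^{1/2})$, which proves a).

Next, $\EE\xi_1\xi_2=0$ and $\EE\xi_2^2\le2y/\nu=O(\theta^2)$. Also $\EE(\xi^3-\xi_1^3)=\EE[\xi_2(\xi^2+\xi\xi_1+\xi_1^2)]=O(\theta^2)$ by Cauchy--Schwarz. This proves b).

Finally,
\[
\EE[\xi\,h^TBh]=\operatorname{Var}(h_1^2)\sum_iG_{ii}B_{ii}+\frac2{\nu^2}\Big(\tr GB-\sum_iG_{ii}B_{ii}\Big).
\]
Both terms in the last bracket lie in $[0,\|G\|\tr B]$. The absolute value of the whole is thus at most $(3q^{-2}+2\|G\|/\nu)\tr B/\nu$, which proves c).
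\end{proof}

\subsection{The Potential}
Let $H_k$ be the top left $k\times k$ corner of $H$. If $u-H_k$ is positive definite, let $G_k$ be its inverse. Define $m_k,y_k,w_k$ from $G_k$ as above, and put $s_k=1-m_k$. The potential is
\[
R_k=y_k+1/s_k,
\]
with $R_k=\infty$ if $u-H_k$ is not positive definite or $s_k\le0$. In particular $R_0=1$.

For a given $k$, unmarked letters refer to step $k-1$ and primed letters to step $k$. Let $h$ be the new column, which is independent of $H_{k-1}$. Suppose that $u-H_{k-1}\succ0$, and put $D=u-h^TGh$. By the Schur complement formula, $u-H_k\succ0$ if and only if $D>0$. In that case $G'=(G\oplus0)+vv^T/D$ with $v=(Gh,1)$. Therefore
\begin{equation}\label{schur}
G'_{kk}=\frac1D,\quad (G'^2)_{kk}=\frac Q{D^2},\quad s-s'=\frac Q{\nu D},\quad y'-y=\frac{2h^TG^3h}{\nu D}+\frac{Q^2}{\nu D^2}.
\end{equation}
It follows that $m_k,y_k,w_k,R_k$ and each diagonal entry of $G_k$ are nondecreasing in $k$.

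\begin{lemma}\label{diag}
For $k\le N$ and $t\in[\theta,1]$, the event $\{tR_k\le9,\ \max_i(G_k)_{ii}>2\}$ has negligible probability.
\end{lemma}

\begin{proof}
For $\lambda\ge u$, let $\Gamma(\lambda)$ be the largest diagonal entry of $(\lambda-H_k)^{-1}$. Fix $\lambda$, and suppose that $tR_k\le9$ and $\Gamma(\lambda)\le3$. By monotonicity in $k$ and $\lambda$, the matrix $(\lambda-H_{k-1})^{-1}$ satisfies the hypotheses of Lemma \ref{quad} and has $m<1$. With $m$ and $\xi$ formed from this matrix, the last diagonal entry of $(\lambda-H_k)^{-1}$ is $1/(\lambda-m-\xi)$. It exceeds $2$ only if $\xi>1/2$, which has negligible probability given such an $H_{k-1}$. By symmetry and a union bound over the nodes,
\[
\PP\big(tR_k\le9,\ 2<\Gamma(\lambda)\le3\big)\quad\text{is negligible.}
\]
Now lower $\lambda$ from $u+1$ to $u$ in $\lceil\nu^2\rceil$ equal steps. If $tR_k\le9$, then $\Gamma(u+1)\le1$ and $\|G_k\|\le\sqrt{9\nu/t}\le\nu$. Each step thus multiplies $\Gamma$ by at most $1+1/\nu$. So $\Gamma(u)>2$ forces $\Gamma(\lambda)\in(2,3]$ at some grid point, and a union bound finishes the proof.
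\end{proof}

\subsection{The Size of One Step}
Fix $k\in\{1,\dots,N\}$ and put $t=t_k$. Condition on $H_{k-1}$ in the event
\[
\mathcal E=\{tR\le9,\ \max_iG_{ii}\le2\}.
\]
The symbols $\EE_h$ and $O_*$ now refer to this conditional law. Lemma \ref{quad} applies, and $t/9\le s\le1$. We have $D=d-\xi$ with $d=1+s+q^{-2}$.

The event $\mathcal T=\{|\xi|\le1/2,\ Q\le\nu s/4\}$ fails with negligible probability, because $\nu s\ge\theta^{-2}/9$. On $\mathcal T$ we have $D\ge1/2$ and $s'\ge s/2$. All estimates involving $D$ or primed letters are understood on $\mathcal T$. Each variable we integrate is $O_*(\nu^C)$, so inserting or removing the indicator of $\mathcal T$ has a negligible effect.

Write $tR=z_1+z_2$, with $z_1=t/s$ and $z_2=ty$. By \eqref{schur},
\[
z_1'-z_1=\frac{tQ}{\nu Dss'},\qquad z_2'-z_2=\frac{2t\,h^TG^3h}{\nu D}+\frac{tQ^2}{\nu D^2}.
\]
Since $t\eps^2=\theta$ and $h^TG^3h\le\|G\|Q$, Lemma \ref{quad}a) gives
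\[
\frac Q{\nu s}=O_*(\theta),\qquad \frac{t\,h^TG^3h}\nu=O_*(\theta),\qquad \frac{tQ^2}\nu=O_*(\theta^2),\qquad \frac t{\nu s^2}=O(\theta^2).
\]
Also $d/D=1+O_*(\theta^{1/2})$ and $s/s'=1+O_*(\theta)$. With $B_1=tG^2/(\nu ds^2)$ and $B_2=2tG^3/(\nu d)$, we obtain
\begin{equation}\label{step}
z_i'-z_i=h^TB_ih+O_*(\theta^{3/2}),\qquad h^TB_ih=O_*(\theta)\qquad(i=1,2).
\end{equation}
In particular $tR'-tR=O_*(\theta)$.

\subsection{The Potential Rarely Visits $[7,8]$}
\begin{lemma}\label{gap}
With $t=t_k$, we have $\PP(tR_{k-1}\in[7,8])\le Ce^{-c/\eps}$ up to a negligible term.
\end{lemma}

\begin{proof}
Let $\delta=M\eps$, where the constant $M\ge1$ is chosen below. Put $I_j=[7-j\delta,8+j\delta]$ and $\pi_j=\PP(tR\in I_j)$. It suffices to show that
\begin{equation}\label{halve}
\pi_j\le\tfrac12\pi_{j+2}+\text{negligible}\qquad\text{whenever }j\ge0\text{ and }(j+2)\delta\le1,
\end{equation}
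since iteration then gives $\pi_0\le2^{-\lfloor1/(2\delta)\rfloor}+\text{negligible}$. Choose a smooth $\phi$ with $1_{I_j}\le\phi\le1_{I_{j+1}}$ whose first and second derivatives are $O(\delta^{-1})$ and $O(\delta^{-2})$.

\emph{Symmetry.} When $R'<\infty$, put
\[
U=\frac k\nu\Big(\frac1D+\frac{q^{-2}}{D^2}\Big)-m'-q^{-2}w',\qquad V=\frac k\nu\,\frac Q{D^2}-y'.
\]
By \eqref{schur}, both average to zero over the $k$ choices of which node is last. The law of $H_k$ and the values of $s'$ and $R'$ do not depend on that choice. Hence
\begin{equation}\label{stein}
\EE\big[(U/s'^2+V)\,\phi(tR')\big]=0,
\end{equation}
where the integrand is zero if $R'=\infty$. The integrand is bounded by a power of $\nu$, and it vanishes unless $tR\le tR'\le9$. By Lemma \ref{diag}, we may restrict it to $\mathcal E$ at negligible cost. We now condition on $H_{k-1}\in\mathcal E$.

\emph{Drift.} Let $f(\xi)=(d-\xi)^{-1}+q^{-2}(d-\xi)^{-2}$. Then
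\[
f(0)\le\frac1{d-q^{-2}}=\frac1{1+s},\qquad \tfrac12f''(0)\le1+3q^{-2}.
\]
For $|\xi|\le1/2$ we have $f(\xi)\le F(\xi)$, where $F$ is the cubic Taylor polynomial of $f$ plus $C\xi^4$. The coefficients of $F$ are bounded, so Lemma \ref{quad} gives
\[
\EE_hF(\xi)\le\frac1{1+s}+q^{-2}w+C\theta^2.
\]
Now use $k/\nu=1-t^2$, $m'\ge1-s$ and $w'\ge w$. The term $q^{-2}w$ cancels, which is why $U$ includes the squared diagonal entries. We get $U\le\bar U+U_0$, where
\[
\bar U=\frac{s^2-t^2}{1+s}+C\theta^2,\qquad U_0=(1-t^2)\big(F(\xi)-\EE_hF(\xi)\big).
\]
Similarly, $V\le\tilde V:=Q(d^{-2}+2d^{-3}\xi+C\xi^2)-y$. By Lemma \ref{quad}a) and c), $\tilde V=O_*(\eps/\theta)$ and
\[
\EE_h\tilde V\le\frac{1+y}{1+s}-y+C\eps=\frac{1-sy}{1+s}+C\eps.
\]
If $\phi(tR)>0$, then $z_1+z_2\ge6$. By the arithmetic--geometric mean inequality,
\[
z_1^2+z_2/z_1\ge z_1^2+6/z_1-1\ge3\cdot9^{1/3}-1>4.
\]
Since $sy=z_2/z_1$ and $\theta^2/s^2=O(\eps^4)$, in that case
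\begin{equation}\label{drift}
\frac{\bar U}{s^2}+\EE_h\tilde V\le\frac{2-z_1^2-z_2/z_1}{1+s}+C\eps\le-1+C\eps.
\end{equation}

\emph{Errors.} We have $\bar U/s^2=O(1)$, $s^2/s'^2=1+O_*(\theta)$ and $\phi(tR')-\phi(tR)=O_*(\theta/\delta)$. Together with $\tilde V=O_*(\eps/\theta)$ and \eqref{drift}, this gives
\begin{equation}\label{e1}
\EE_h\big[(\bar U/s'^2+\tilde V)\,\phi(tR')\big]\le-\phi(tR)+C\eps/\delta.
\end{equation}
The remaining term $U_0$ is centered, and it equals a bounded multiple of $\xi$ plus $O_*(\theta)$. By \eqref{step} and Lemma \ref{quad}c), $\EE_h[U_0(z_i'-z_i)]=O(\theta^2)$. The function $\psi(z_1,z_2)=z_1^2\phi(z_1+z_2)$ has first and second derivatives $O(\delta^{-2})$ on the positive quadrant. Taylor's formula at $(z_1,z_2)$ therefore gives
\begin{equation}\label{e2}
\EE_h\big[U_0\,\phi(tR')/s'^2\big]=t^{-2}\,\EE_h\big[U_0\,\psi(z_1',z_2')\big]=O(\eps^4/\delta^2)=O(\eps/\delta).
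\end{equation}

By \eqref{e1} and \eqref{e2}, the integrand in \eqref{stein} has conditional mean at most $-\phi(tR)+C_1/M$, where $C_1\ge1$ does not depend on $M$. If $tR\notin I_{j+2}$, that conditional mean is negligible, because $\phi(tR')\ne0$ would require a step of at least $\delta\ge\theta^{1/2}$. Thus \eqref{stein} yields
\[
0\le-\pi_j+(C_1/M)\,\pi_{j+2}+\text{negligible}.
\]
Taking $M=2C_1$ proves \eqref{halve}.
\end{proof}

\subsection{Summing Over the Steps}
Let $\Psi$ equal $0$ on $[0,7.5]$, equal $1$ on $[8,\infty]$, and be linear in between. If $\lambda_1(H)\ge u$, then $R_N=\infty$. Since $t_0R_0=1$ and $t_k\le t_{k-1}$,
\[
\PP(\lambda_1(H)\ge u)\le\EE\Psi(t_NR_N)\le\sum_{k=1}^N\EE\big[\Psi(t_kR_k)-\Psi(t_kR_{k-1})\big].
\]
The $k$th bracket vanishes if $t_kR_{k-1}>8$. Otherwise Lemma \ref{diag} lets us assume $\mathcal E$. By \eqref{step}, the conditional mean of the bracket is negligible if $t_kR_{k-1}<7$, and it is $O(\theta)$ if $t_kR_{k-1}\in[7,8]$. At step $k$ we have $\eps^{-4}=\theta(\nu-k)=x+(N-k)\theta$. By Lemma \ref{gap}, the sum is at most
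\[
C\theta\sum_{j\ge0}e^{-c(x+j\theta)^{1/4}}+C/\nu\le C'e^{-c'x^{1/4}}+C/\nu.
\]
This proves Theorem \ref{edge}.\qed

\section{Proof of Theorem \ref{null}}\label{pfnull}
We may assume that $N$ is large. Put $\sigma^2=p(1-p)$, $\eta=xN^{-2/3}\le1/2$ and $q_\pm=(1\pm\eta)\sigma\sqrt N$. Apply Theorem \ref{edge} to $H=(A_S-\EE A_S)/q_+$, with $q=q_+$ and $\nu=(1+\eta)^2N$. Here $q_+^2\ge c_0\nu^{1/3}$ and $(\nu-N)/\nu^{1/3}\ge x$.

On the hyperplane orthogonal to the all-ones vector, $A_S$ has the same quadratic form as $q_+H-pI$. By the Courant--Fischer theorem, outside an event of the stated probability,
\[
\lambda_2(A_S)\le\lambda_*:=2q_++1/q_+-p.
\]

Let $\tilde p=N\hat p/(N-1)$, the average of the $\binom N2$ edge indicators. By Bernstein's inequality, $|\tilde p-p|\le\eta\sigma^2$ except with probability $2e^{-cN^2\sigma^2\eta^2}\le2e^{-c'x^2}$. In that case
\[
\hat q^2\ge(N-1)\tilde p(1-\tilde p)\ge(N-1)(1-\eta)\sigma^2\ge q_-^2.
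\]
Moreover $1/\hat\mu\ge\hat q^{-2}-2/N$, because $\hat q^{-2}=1/(N\hat p)+1/(N(1-\hat p))$. The function $b\mapsto\lambda_*/b-b^{-2}$ decreases for $b\ge2/\lambda_*$, and hence for $b\ge q_-$. Therefore
\[
N^{-2/3}T(S)\le\frac{\lambda_*}{q_-}-2-\frac1{q_-^2}+\frac2N\le\frac{2(q_+-q_-)-p}{q_-}+\frac2N\le10\eta-\sqrt{p/N}.
\]
Multiplying by $N^{2/3}$ proves the theorem.\qed

\section{Proof of Theorem \ref{power}}\label{pfpower}
Put $\ell=\lceil c_0n/K^2\rceil$ and $e(X,Y)=1_X^TA1_Y$. By A3, $\rho\ell\gg\sqrt{n\rho}\ge cn^{1/6}$. For sets $X,Y$ of size $\ell$ that are equal or disjoint, Bernstein's inequality shows that
\begin{equation}\label{disc2}
|e(X,Y)-\EE e(X,Y)|\le c_0\rho\ell^2/5
\end{equation}
fails with probability at most $2e^{-c\rho\ell^2}$. There are at most $n^{2\ell}$ pairs, and $\rho\ell\gg\log n$. So with probability tending to one, \eqref{disc2} holds for all of them. Likewise all degrees are at most $2n\rho$. We work on this event.

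Take any partition into fewer than $K$ classes. Each true block has at least $\ell$ nodes in some class. By the pigeonhole principle, one class $S$ contains sets $X$ and $Y$ of size $\ell$ from two different blocks $a$ and $b$.

Compress $A_S$ to the orthonormal vectors $1_X/\sqrt\ell$ and $1_Y/\sqrt\ell$. By \eqref{disc2} and A2, each diagonal entry of the resulting $2\times2$ matrix exceeds the nonnegative off-diagonal entry by at least
\[
c_0\rho\ell-\rho-2c_0\rho\ell/5\ge c_0\rho\ell/2
\]
for large $n$. Both its eigenvalues are at least this large, so $\lambda_2(A_S)\ge c_0\rho\ell/2$.

Let $N=|S|\ge\ell$. The degree bound gives $\hat q^2\le N\hat p\le2n\rho$. Also $N(1-\hat p)\ge1$, and $N\hat p\ge e(X,X)/n\ge c\,n\rho/K^4\ge1$ for large $n$. Thus $\hat\mu\ge1$, and
\[
T(S)\ge N^{2/3}\big(c\sqrt{n\rho/K^4}-3\big).
\]
Since $n\rho/K^4\to\infty$, the theorem follows.\qed

\section{Proof of Corollary \ref{cons}}\label{pfcons}
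By A3, $\log K=o(n/K^2)$. By \eqref{quant}, all thresholds $\kappa(\alpha_n/k)$ with $k<K$ are then at most $C(n/K^2)^{2/3}$. Theorem \ref{power} gives $\PP(\hat K<K)\to0$.

By A4, at $k=K$ it suffices to consider the true blocks. By A1 and A3, each satisfies the hypothesis of Theorem \ref{null} with a smaller constant $c_0$. Since $P_{aa}\ge c_0\rho$ and $\alpha_n$ is bounded away from $1$, \eqref{quant} gives
\[
\kappa(\alpha_n/K)+N_a^{1/6}\sqrt{P_{aa}}\ge cb_n-C.
\]
We have $b_n\to\infty$ and $b_n=O((n/K)^{2/3})$. Theorem \ref{null} therefore applies with $x=c'b_n$ for a small constant $c'$. The probability that some true block is rejected is at most
\[
CK\exp(-cb_n^{1/4})+CK^2/n,
\]
which tends to zero by \eqref{cond} and A3. Finally, in case i) we have $b_n\ge cn^{1/8}$, and in case ii) the second term of $b_n$ gives \eqref{cond}.\qed

\section{Proof of Proposition \ref{fail}}\label{pffail}
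Let $S$ be a true block, with $N$ nodes and edge probability $p\asymp N^{-2/3}$. Let $\Lambda$ be a diagonal matrix of independent Bernoulli$(p)$ loops, and let $J$ be the all-ones matrix. Put
\[
q_0=\sqrt{Np(1-p)},\qquad W=(A_S+\Lambda-pJ)/q_0,\qquad \mathcal X=N^{-1}\tr W^2-1.
\]
We cite two results.
\begin{itemize}
\item[i)] There is a deterministic $L=2+(Np)^{-1}+O((Np)^{-2})$ such that $\chi=N^{2/3}(\lambda_2(W)-L-\mathcal X)$ has the same limit law as the rescaled second eigenvalue of the Gaussian orthogonal ensemble \cite[Theorem 1.6 and (2.11)]{HLY}. That law is a rescaled $TW_4$ law \cite{FR}, and it gives positive mass to every half-line.
\item[ii)] With probability tending to one, all unit eigenvectors $v$ of $W$ satisfy $\|v\|_\infty^2\le N^{-0.9}$ \cite[Theorem 2.16 and Remark 2.18]{EKYY}.
\end{itemize}
We have $A_S/q_0\succeq W-\Lambda/q_0$ and $\tr\Lambda=O_P(N^{1/3})$. Testing on the span of the top two eigenvectors of $W$ and using ii), we get
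\[
\lambda_2(A_S)/q_0\ge\lambda_2(W)-o_P(N^{-2/3}).
\]
By Chebyshev's inequality, $\hat p/p-1=O_P(N^{-2/3})$. Direct computation gives
\[
\mathcal X=\frac{(1-2p)(\hat p+N^{-2}\tr\Lambda-p)}{p(1-p)}=\frac{\hat p}p-1+O_P(N^{-1}).
\]
Hence $q_0/\hat q=1-\mathcal X/2+O_P(N^{-1})$ and $1/\hat\mu=(Np)^{-1}+O_P(N^{-1})$. When we substitute in \eqref{stat}, the terms in $\mathcal X$ cancel and leave $T(S)\ge\chi-C-o_P(1)$.

Along a subsequence on which $\alpha_n$ is bounded away from zero, the threshold $\kappa(\alpha_n/K)$ is bounded above. By i) and A4, the test at $k=K$ then rejects with probability bounded away from zero. Whenever it does, $\hat K\ne K$.\qed

\end{document}
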